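# Dichotomies for the MS-Shapley Measure on Self-Join-Free Queries with Nested Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bienvenu, Figueira and Lafourcade used signed supports to define the MS-Shapley responsibility measure for unions of conjunctive queries with negated atoms. They showed that it is tractable in data complexity, and left open the extension to other non-monotone queries, such as universal ones. We extend the measure to first-order queries, whose minimal supports can be exponential in number, and prove two data complexity dichotomies for queries without self-joins or (in)equalities. When exogenous facts are allowed, a safe-range query is #P-hard if it contains one of five two-variable patterns, and is in polynomial time otherwise. Without exogenous facts, for conjunctive queries with nested negation and connected subqueries, the frontier is given by just two of these patterns. In particular, the Boolean division query is tractable without exogenous facts and #P-hard with them. We also give a universal query for which, with exogenous facts, the MS-Shapley measure is #P-hard although the drastic-Shapley measure is tractable.

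## 1 Introduction

A responsibility measure explains a query answer by giving each fact a score. The most studied one, the drastic-Shapley measure, is #P-hard for very simple conjunctive queries [11]. This led Bienvenu, Figueira and Lafourcade [3] to the *MS-Shapley measure*, in which every minimal support of the query divides one unit equally among its facts. They later extended it to unions of conjunctive queries with negated atoms (UCQ¬) by letting supports contain *signed* facts, which record presence or absence [4]. The measure is tractable for every UCQ¬, because minimal supports have bounded size and can be listed.

That argument fails once negation applies to a subquery, as in SQL's `NOT EXISTS`. Such queries, and universal queries in particular, are left to future work in [4]. Which of them still have tractable scores?

Consider three queries about a dinner party:

$$\begin{aligned}
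q_a&=\exists xy\,\big(\mathit{Guest}(x)\wedge \mathit{Likes}(x,y)\wedge\neg\exists z\,(\mathit{Ingr}(y,z)\wedge\neg \mathit{Declared}(y,z))\big),\\
q_b&=\exists x\,\big(\mathit{Dish}(x)\wedge\neg\exists y\,(\mathit{Ingr}(x,y)\wedge\neg \mathit{Stock}(y))\big),\\
q_c&=\neg\exists x\,\big(\mathit{Guest}(x)\wedge\neg\exists y\,(\mathit{Likes}(x,y)\wedge \mathit{Menu}(y))\big).
\end{aligned}$$

They say that some guest likes a dish whose ingredients are all declared, that some dish has all its ingredients in stock, and that every guest likes something on the menu. A minimal explanation of $q_b$ names a dish $a$. For each constant $b$, it then states either that $b$ is not an ingredient of $a$ or that $b$ is in stock. Both statements are often true, so there can be exponentially many explanations. The same holds for $q_a$ and $q_c$.

Nevertheless, the three queries behave differently. Query $q_a$ is tractable and $q_c$ is #P-hard. Query $q_b$ is tractable on plain databases, but becomes #P-hard if some facts may be declared *exogenous*, that is, taken for granted.

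**Related Work.** For self-join-free conjunctive queries with negated atoms, Reshef, Kimelfeld and Livshits [16] proved a dichotomy for a drastic-Shapley measure with exogenous facts. Fink and Olteanu [9] proved one for the probabilistic evaluation of union-free relational algebra without repeated relations. In both, the tractable queries are the hierarchical ones. The frontiers below are different, and depend on the type and order of the quantifiers. Section 6 gives a fuller comparison.

**Contributions.** Our dichotomies concern queries without self-joins and without equality or inequality atoms. Section 3 extends signed supports to first-order logic and introduces five patterns.

Section 4 proves the main result (Theorem 3.3). With exogenous facts, a safe-range query is #P-hard if it contains a pattern, and tractable otherwise. This covers any nesting of projection, natural join, union and difference. The algorithm counts minimal supports without listing them.

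Section 5 turns to plain databases, the setting of [4]. For conjunctive queries with nested negation and connected subqueries, exactly two of the patterns cause hardness (Theorem 5.1).

Section 6 shows that, with exogenous facts, the MS-Shapley measure can be #P-hard where the drastic-Shapley measure is tractable. This cannot happen for a UCQ¬ unless FP = #P.

## 2 Preliminaries

**First-Order Queries.** A *database* $D$ is a finite set of facts. A *query* $q$ is a first-order sentence whose atoms are relational and may contain constants. Non-Boolean queries are handled by substituting the answer. We assume that each variable is quantified once and occurs in some atom. Quantifiers range over the set $\Delta$ of constants of $D$ and $q$, which we assume nonempty. A query is *self-join free* if no relation name occurs twice in it.

We recall the usual notion of safety [1, §5.4]. Replace $\forall$ by $\neg\exists\neg$, and push negations down until each applies to an atom or to an existential quantifier. The set $rr$ of range-restricted variables of an atom is the set of its variables, and

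$$rr(\varphi\wedge\psi)=rr(\varphi)\cup rr(\psi),\qquad rr(\varphi\vee\psi)=rr(\varphi)\cap rr(\psi),$$
$$rr(\neg\varphi)=\emptyset,\qquad rr(\exists x\,\varphi)=rr(\varphi)\setminus\{x\}.$$

A query is *safe-range* if $x\in rr(\varphi)$ for each subformula $\exists x\,\varphi$.

**Complexity.** The query is always fixed, and hardness is under polynomial-time Turing reductions. We use that it is #P-hard to count the independent sets, or equivalently the vertex covers, of a bipartite graph [15]. It is also #P-hard to count its perfect matchings [18].

## 3 Responsibility Measures for First-Order Queries

### 3.1 Signed Supports

Following [4], let $D^\pm$ contain $+\alpha$ for each $\alpha\in D$, and $-\alpha$ for each fact $\alpha\notin D$ over $\Delta$. Let $q^\pm$ be the negation normal form of $q$, with literals $R(\bar t)$ and $\neg R(\bar t)$ replaced by atoms $+R(\bar t)$ and $-R(\bar t)$. We evaluate $q^\pm$ on subsets of $D^\pm$, with quantifiers still ranging over $\Delta$. It is then monotone, and $D\models q$ iff $D^\pm\models q^\pm$.

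Let $X\subseteq D^\pm$ be a set of *exogenous* facts, and call the facts of $N=D^\pm\setminus X$ *endogenous*. A *(signed) support* is a set $M\subseteq N$ with $M\cup X\models q^\pm$. "Minimal" refers to inclusion. The *MS-Shapley score* of $\alpha\in N$ is

$$\sum_{M\text{ minimal support},\ \alpha\in M}\frac1{|M|}.$$

We write $\mathrm{SVC}^{\mathsf x}_q$ for the problem of computing this score from $D$, $X$ and $\alpha$, and $\mathrm{SVC}_q$ for its restriction to $X=\emptyset$. For a UCQ¬, taking $X=\emptyset$ gives the signed supports of [4]. Taking for $X$ all negative facts gives its positive supports.

An alternative definition through entailment is discussed in [4]. Over a fixed domain and without self-joins, the two agree.

**Lemma 3.1.** *Let $q$ be self-join free and $M\subseteq D^\pm$. Then $M\models q^\pm$ iff $q$ holds in every structure with domain $\Delta$ that agrees with $M$.*

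*Proof.* The forward direction is monotonicity. For the converse, take a structure agreeing with $M$ in which the relations occurring positively in $q$ are as small as possible, and those occurring negatively are as large as possible. An instance of a literal of $q$ holds there iff it is in $M$. ∎

Scores and counts are related in both directions. The sum of all scores is the number of nonempty minimal supports. Conversely, let $m_s(N')$ be the number of minimal supports of size $s$ inside $N'\subseteq N$. The score of $\alpha$ is

$$\sum_{s\ge1}\frac{m_s(N)-m_s(N\setminus\{\alpha\})}{s}.\tag{1}$$

### 3.2 Five Patterns

A variable is *existential* or *universal* according to its quantifier in $q^\pm$, and $at(x)$ is the set of atoms of $q^\pm$ containing $x$. Two disjoint subformulas *meet* at the connective that labels their lowest common ancestor. The *patterns* are:

$$\begin{aligned}
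p_1&=\forall x\,\exists y\ \big(S(x,y)\wedge T(y)\big),\\
p_2&=\exists x\,\forall y\ \big(S(x,y)\vee T(y)\big),\\
p_3&=\forall x\,\forall y\ \big(R(x)\vee S(x,y)\vee T(y)\big),\\
p_4&=\forall x\,\forall y\ \big(S(x,y)\vee(R(x)\wedge T(y))\big),\\
p_5&=\forall x\,\forall y\ \big((R(x)\wedge S(x,y))\vee(S'(x,y)\wedge T(y))\big).
\end{aligned}$$

**Definition 3.2.** A query $q$ *contains* $p_i$ if one can choose variables $x,y$ of $q^\pm$, and an atom of $q^\pm$ for each atom of $p_i$, so that:

1. $x$ and $y$ have the same quantifiers as in $p_i$, and $y$ is bound in the scope of $x$;
2. each chosen atom contains the same variables among $x,y$ as its counterpart;
3. any two chosen atoms meet at the same connective as their counterparts.

Signs and further arguments are ignored. Containment can be tested in time polynomial in the size of $q$. Note that $p_3,p_4,p_5$ are symmetric in $x$ and $y$. In our example, $q_a$ contains no pattern, $q_b$ contains only $p_2$, and $q_c$ contains $p_1$.

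**Theorem 3.3.** *Let $q$ be a self-join-free safe-range query without (in)equalities. If $q$ contains one of $p_1,\dots,p_5$, then $\mathrm{SVC}^{\mathsf x}_q$ is #P-hard. Otherwise it is in FP.*

## 4 Computing MS-Shapley Values with Exogenous Facts

We first put pattern-free queries in a normal form, and then count minimal supports for that form. The lower bound comes last.

### 4.1 The Structure of Pattern-Free Queries

In $q^\pm$, whenever the nearest quantifier above a given quantifier has the same type, move the lower one up next to it. This preserves equivalence, meets and patterns. Quantifiers now come in *blocks* $Q\bar x\,\beta$. Here $\beta$ is a positive Boolean combination of *members*, each of which is an atom or a block of the opposite type. The *connective* of a block, and of its variables, is $\wedge$ if $Q=\exists$ and $\vee$ if $Q=\forall$.

**Lemma 4.1.** *Let $q$ be safe-range, and let a variable $x$ occur in a non-atomic member $F$ of its block. Then some atomic member of that block contains $x$ and meets $F$ at the connective of $x$.*

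We call such a member an *anchor*.

*Proof.* Consider the subformula $\exists x\,\varphi$ in the form used to define safety. It appears in $q^\pm$ either as it is or dualized. The member $F$ comes from a maximal negated subformula of $\varphi$. The atoms of $\varphi$ under no negation, which we call plain, become atomic members.

Let $\psi$ be a subformula of $\varphi$ that is under no negation of $\varphi$ and has $x\in rr(\psi)$. Clearly $\psi$ has a plain atom containing $x$. We show by induction that if $\psi$ contains $F$, then some such atom meets $F$ at $\wedge$. For a quantifier or a disjunction, apply the hypothesis to the operand containing $F$. For a conjunction, $x$ is range-restricted in some operand. If that operand contains $F$, apply the hypothesis. Otherwise take any of its plain atoms containing $x$. The case $\psi=\varphi$ is the claim. ∎

A *frame* consists of:

- finitely many atoms with distinct relation names, each having zero or more distinct variables as arguments;
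- a type, existential or universal, for each variable;
- a linear order $\prec$ on the variables.

A *formula over the frame* is built from these atoms, which may be reused, with $\wedge$, $\vee$ and quantifiers of the declared types. We require $x\prec y$ whenever $y$ is quantified in the scope of $x$. Consider the condition

$$x\prec y\ \text{ and }\ at(x)\cap at(y)\ne\emptyset\quad\Longrightarrow\quad at(y)\subseteq at(x).\tag{2}$$

The frame is *tame* if (2) holds whenever $x$ is universal. It is *strongly tame* if (2) holds whenever $x$ or $y$ is universal.

For a self-join-free query, only the facts that instantiate one of its atoms matter. We may thus drop constants and repeated variables from its atoms, and view them as the atoms of a frame.

**Proposition 4.2.** *Let $q$ be self-join free and safe-range. If $q$ contains none of $p_1,p_3,p_4,p_5$, then $q^\pm$ is equivalent to a sentence over a tame frame. If it does not contain $p_2$ either, the frame is strongly tame.*

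*Proof.* **Splitting variables.** Let $\Gamma_x$ be the graph on $at(x)$ that joins two atoms if they meet at the connective of $x$. Replace $x$ by a separate copy for each component of $\Gamma_x$, all bound in the block of $x$.

To see that this preserves equivalence, let the block be $\forall\bar x\,\beta$. The existential case is dual. Expand $\beta$ into a conjunction of clauses over its members. The members of a clause pairwise meet at $\vee$. The atoms of $at(x)$ in a non-atomic member are all adjacent to its anchor. Hence the atoms of $at(x)$ in one clause lie in a single component. As $\forall$ distributes over the clauses, we have only renamed a bound variable in each clause. Anchors remain anchors.

Splitting creates no pattern. For this it suffices to check that a chosen atom lacking the chosen copy of a variable contains no other copy of it. In $p_1$ and $p_2$, the atoms $S$ and $T$ lie in the same member of the block of $x$, so they cannot contain different copies of $x$. In $p_3,p_4,p_5$, the atoms $T$ and $S$ meet at $\vee$, with the same consequence. The case of $R$ and $y$ is symmetric.

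So we may assume that every $\Gamma_x$ is connected. Sort each universal block by decreasing size of $at(\cdot)$, and let $\prec$ extend the nesting order. Let $x\prec y$ share an atom.

**Different types.** If $at(y)\not\subseteq at(x)$, some edge of $\Gamma_y$ joins an atom with $x$ to an atom without $x$. This is $p_1$ if $x$ is universal, and $p_2$ if $x$ is existential.

**Both universal.** Let $\Gamma$ join any two atoms that meet at $\vee$. This is a cograph [7], so it has no induced path on four vertices. Indeed, the lowest common ancestor of four atoms splits them into two nonempty parts with all or no edges between them, and such a path has no split of this kind.

Suppose that $at(x)$ and $at(y)$ are incomparable. Take a component of the restriction of $\Gamma$ to $at(x)\cap at(y)$. As $\Gamma_x$ and $\Gamma_y$ are connected, it has a neighbour in $at(x)\setminus at(y)$ and one in $at(y)\setminus at(x)$. So $\Gamma$ has a path $R,S_1,\dots,S_k,T$ with $k\geq1$, where $R$ contains only $x$, $T$ contains only $y$, and each $S_i$ contains both. Choose $k$ minimal. The only possible chord is then $RT$.

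- If $k=1$, we have $p_3$ when the chord is present and $p_4$ when it is not.
- If $k=2$, the chord must be present, and we have $p_5$ with $S=S_2$ and $S'=S_1$.
- If $k\ge3$, then $R,S_1,S_2,S_3$ is an induced path, which is impossible.

Hence $at(x)$ and $at(y)$ are comparable. If $x$ and $y$ are in the same block, (2) follows from the sorting. Otherwise an anchor of $x$ does not contain $y$, and (2) follows again. ∎

### 4.2 Counting Minimal Supports

Call a formula *rooted* if it has no vacuous quantifier and every atom in the scope of a quantifier $\forall x$ contains $x$.

**Lemma 4.3.** *Every formula over a tame frame is equivalent to a rooted formula over that frame.*

*Proof.* Delete vacuous quantifiers. By induction, it suffices to treat $\forall x\,\chi$ with $\chi$ rooted. Call a formula *pure* if $x$ occurs in all of its atoms or in none. We show that each subformula of $\chi$ is equivalent to a positive Boolean combination of pure rooted formulas that use only its atoms.

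The only nontrivial case is $Qy\,\chi'$. Put the combination for $\chi'$ in disjunctive normal form if $Q=\exists$, and in conjunctive normal form if $Q=\forall$. Distribute $Qy$ over the terms or clauses. In each one, restrict its scope to the formulas containing $y$, and drop it if there are none. Since $x\prec y$, either $at(y)\subseteq at(x)$ or these sets are disjoint. So the new quantified formulas are pure. They are also rooted, because if $Q=\forall$ then all atoms of $\chi'$ contain $y$.

Finally, apply the same operation to $\forall x$ itself. Its scope is now made of formulas all of whose atoms contain $x$. ∎

Minimality for one sentence does not decompose along the formula, so we treat several sentences at once. Let $\Phi$ be a finite set of sentences over a frame, and let $N,X$ be disjoint sets of facts over $\Delta$. For $M\subseteq N$, let $t_\Phi(M)\in\{0,1\}^\Phi$ list the truth values on $M\cup X$. The *profile* of $M$ is the pair

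$$(t,L)=\big(t_\Phi(M),\ \{t_\Phi(M\setminus\{\alpha\}):\alpha\in M\}\big).$$

We call $M$ *irredundant* if $t\notin L$. The *table* of $\Phi$ on $N$ gives the number of irredundant subsets of $N$ of each profile and size. For a single sentence, the minimal supports are the irredundant sets with $t=1$.

**Proposition 4.4.** *Fix a frame and a finite set $\Phi$ of sentences over it. The table is computable in polynomial time from $\Delta,N,X$ if the frame is strongly tame, or if it is tame and $X=\emptyset$.*

*Proof.* We use induction on the number of universal variables of the frame. Assume that $\Phi$ is rooted. Call a variable $y$ *top* if it shares no atom with a universal variable $x\prec y$. We need three observations.

- A quantifier $Qy$ lies in the scope of no $\forall$ iff $y$ is top. If it lies under $\forall x$, rootedness shows that $y$ is not top. If $y$ is not top, then $at(y)\subseteq at(x)$ for a universal $x\prec y$, and $x$ must be bound above $Qy$.
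- An atom with a universal variable has exactly one top universal variable. By tameness, this is its $\prec$-first universal variable.
- In an atom with no universal variable, all variables are top, again by tameness.

Thus each sentence is built by $\wedge$, $\vee$ and top existential quantifiers from *kernels*. A kernel is an atom with no universal variable, or a formula $\forall x\,\chi$ with $x$ top. Its free variables are exactly the top existential variables that occur in it. A *test* is a kernel whose free variables have been replaced by constants, its *parameters*.

**Step 1: few values matter.** Let $val(M)$ be the set of constants that occur in $M$ at positions of top existential variables. Let $k$ be the number of occurrences of top existential quantifiers in $\Phi$. We claim that $|val(M)|\le k$ for irredundant $M$.

Fix witnesses for these quantifiers in each sentence true on $M\cup X$. A fact with a non-witness at such a position is read by none of the resulting tests. Deleting it keeps the true sentences true and, by monotonicity, the false ones false. So $M$ has no such fact.

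Put $N_U=\{\alpha\in N: val(\{\alpha\})\subseteq U\}$. By inclusion–exclusion,

$$\mathrm{table}(N)=\sum_{W\subseteq\Delta,\ |W|\le k}\ \sum_{U\subseteq W}(-1)^{|W\setminus U|}\,\mathrm{table}(N_U).$$

It therefore suffices to treat one set $N_U$ with $|U|\le k$.

**Step 2: few tests matter.** Let $U^+=U\cup\{*\}$ for some $*\in\Delta\setminus U$, or $U^+=U$ if $U=\Delta$. Let $\Psi$ be the set of tests with parameters in $U^+$. Its size is bounded. On subsets of $N_U$, every other test is constant or equivalent to a test in $\Psi$:

- If $X=\emptyset$, every atom with a parameter outside $U$ is false. All such parameters can be replaced by $*$.
- If the frame is strongly tame, a free variable $w$ of a kernel $\forall x\,\chi$ precedes $x$ and shares an atom with it. So $at(x)\subseteq at(w)$. Hence every parameter of a test occurs in all its atoms, and a test with a parameter outside $U$ reads no fact of $N_U$.

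So $t_\Phi=g\circ t_\Psi$ on subsets of $N_U$, for a function $g$ that we can tabulate in polynomial time. A set that is irredundant for $\Phi$ is irredundant for $\Psi$. If its $\Psi$-profile is $(t,L)$, its $\Phi$-profile is $(g(t),g(L))$. It remains to compute the table of $\Psi$.

**Step 3: independent pieces.** Partition $N_U$ into pieces. The piece $P_0$ holds the facts of atoms with no universal variable, and has bounded size. For each top universal $x$ and each $a\in\Delta$, the piece $P_{x,a}$ holds the facts of $at(x)$ with value $a$ for $x$.

Give each piece $P$ a vector-valued function $t_P$, with values in $\{0,1\}^\Psi$. For $P_0$ it records the atomic tests. For $P_{x,a}$ it records the truth of $\chi[x:=a]$, for each test $\forall x\,\chi$ on this variable. All other coordinates are $1$. By rootedness,

$$t_\Psi(M)=\bigwedge_P t_P(M\cap P).$$

Define profiles and tables for $t_P$ as before. The table of $P_0$ is found by brute force.

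For $P_{x,a}$, form a new frame. For each atom of $at(x)$ and each assignment of values in $U^+$ to its top existential variables, it has one atom. This atom has a fresh relation name, and its arguments are the remaining variables other than $x$. The new frame has fewer universal variables and inherits (strong) tameness. The sentences $\chi[x:=a]$ are sentences over it. Up to renaming, only finitely many such frames and sets of sentences arise, so the induction hypothesis gives the table of $P_{x,a}$.

If $M$ is irredundant for $\Psi$, each $M\cap P$ is irredundant for $t_P$. Moreover, take two sets from disjoint groups of pieces, with profiles $(t_1,L_1)$ and $(t_2,L_2)$ for the conjunctions of their respective functions $t_P$. Their union has profile

$$\big(t_1\wedge t_2,\ \{u\wedge t_2:u\in L_1\}\cup\{t_1\wedge u:u\in L_2\}\big).$$

There are boundedly many profiles. Adding one piece at a time, we can count by profile and size the sets that are irredundant on every piece. Discarding the profiles with $t\in L$ gives the table of $\Psi$. ∎

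Propositions 4.2 and 4.4, together with (1), prove the upper bound of Theorem 3.3. They also give the following.

**Corollary 4.5.** *If a self-join-free safe-range query $q$ contains none of $p_1,p_3,p_4,p_5$, then $\mathrm{SVC}_q\in\mathrm{FP}$.*

### 4.3 Hardness

An *instance* of a pattern has a nonempty set of *rows* as the range of $x$, and a nonempty set of *columns* as the range of $y$. It gives each fact a *status*: endogenous, exogenous or absent.

**Lemma 4.6.** *For each pattern, counting the minimal supports of an instance is #P-hard.*

*Proof.* Let $G$ be a bipartite graph with sides $A,B$, vertex set $V$ and edge set $E\neq\emptyset$. Let $i(G)$ be its number of independent sets. Obtain $G^+$ by attaching a pendant neighbour to each vertex. A maximal independent set of $G^+$ is determined by its trace on $V$, which can be any independent set of $G$. So $G^+$ has $i(G)$ minimal vertex covers. Below, $R$- and $T$-facts are endogenous unless stated otherwise.

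**Pattern $p_1$.** Rows are the edges of $G^+$ and columns are its vertices. Let $S(e,v)$ be exogenous if $v\in e$, and absent otherwise. The supports are the vertex covers of $G^+$.

**Pattern $p_2$.** Columns are the vertices of $G$. Rows are its edges and one further row $r$. Let $S(r,v)$ be endogenous. Let $S(e,v)$ be absent if $v\in e$, and exogenous otherwise. The sentence becomes

$$\bigvee_{uv\in E}\big(T(u)\wedge T(v)\big)\ \vee\ \bigwedge_{v\in V}\big(S(r,v)\vee T(v)\big).$$

Its minimal supports are the pairs $\{T(u),T(v)\}$ with $uv\in E$, and the sets $\{T(v):v\in K\}\cup\{S(r,v):v\notin K\}$ with $K$ independent. There are $|E|+i(G)$ of them.

**Pattern $p_3$.** Rows and columns are the two sides of $G^+$. Let $S$ be absent on edges and exogenous elsewhere. The supports are again the vertex covers of $G^+$.

**Pattern $p_4$.** Columns are the vertices of $G$. Rows are $j$ copies of each edge, and a row $r$ with $R(r)$ exogenous. The facts $S(r,v)$, and $S(e,v)$ for $v\in e$, are endogenous. The other $S$-facts are exogenous.

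A minimal support is determined by its $R$- and $T$-facts, since it contains exactly the endogenous $S(a,b)$ for which $R(a)\wedge T(b)$ fails. Let $C$ be the set of vertices whose $T$-fact is chosen. Each of these facts is needed for row $r$. A chosen fact $R(e)$ is needed iff $e$ has an endpoint in $C$. So the number of minimal supports is

$$\sum_{C\subseteq V}2^{\,j\cdot cov(C)},$$

where $cov(C)$ counts the edges with an endpoint in $C$. Taking $j=1,\dots,|E|+1$ gives a Vandermonde system. Its solution includes the number of vertex covers of $G$.

**Pattern $p_5$.** Let $j\ge|V|$. Attach pendant vertices to $G$ until each original vertex has degree $j$, and let $m$ be the resulting number of edges. Rows and columns are the two sides. The $R$- and $T$-facts of the new vertices are exogenous. Both $S$ and $S'$ are endogenous on edges and exogenous elsewhere.

A minimal support contains exactly one of $S(a,b)$ and $S'(a,b)$ for each edge $ab$. We say that it *assigns* the edge to $a$ or to $b$, respectively. Call an original vertex *idle* if no edge is assigned to it. The facts of the other original vertices must be chosen.

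No edge joins two idle vertices. The remaining constraints are therefore $R(a)\vee T(b)$ for all idle $a\in A$ and idle $b\in B$. So an assignment extends to two minimal supports if both sides have an idle vertex, and to one otherwise. The total is

$$2^{m+1}-n_A-n_B+n_V,$$

where $n_Z$ counts the assignments with no idle vertex in $Z$. We have $n_A=2^m(1-2^{-j})^{|A|}$ and $n_B=2^m(1-2^{-j})^{|B|}$. By inclusion–exclusion,

$$n_V=2^m\sum_{K\text{ independent in }G}(-2^{-j})^{|K|}.$$

Interpolating over $|V|+1$ values of $j$ gives $i(G)$. ∎

**Lemma 4.7.** *If a self-join-free query $q$ contains a pattern $p$, then counting the minimal supports of instances of $p$ reduces to $\mathrm{SVC}^{\mathsf x}_q$.*

*Proof.* We will give a status to each instantiation of each atom of $q^\pm$. Call it *stored* if it is positive and not absent, or negative and absent. The database $D$ consists of the stored facts with their signs removed. As $q$ is self-join free, $D^\pm$ realizes the chosen statuses, provided that every intended constant occurs in $D$.

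**A common domain.** Take the rows and columns disjoint, and let $\Delta$ consist of them and the constants of $q$. We extend the range of one variable of $p$ to $\Delta$, and then that of the other. All facts with a new value of a universal variable are exogenous. All facts with a new value of an existential variable are absent. By monotonicity, this preserves the supports. We can also make every constant occur in a stored fact:

- For $p_1$ and $p_2$, extend last the universal variable if the atom chosen for $S$ is positive, and the existential one otherwise. The $S$-facts of a value added last are stored and mention all constants.
- For $p_3$ and $p_5$, extend the rows last. A new row is satisfied whatever the status of its $S$-facts (for $p_3$) or $S'$-facts (for $p_5$). Make these stored.
- For $p_4$, new rows and columns are satisfied whatever the status of their $R$- and $T$-facts. Make these stored. Every constant is a new row or a new column.

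**The rest of the query.** Each maximal subformula with no chosen atom is an operand of $\wedge$ or of $\vee$. Make all its facts exogenous in the first case and absent in the second. It can then be erased.

Fix $d\in\Delta$ and consider an instantiation of a chosen atom. If all variables other than $x,y$ have value $d$, copy its status from the instance of $p$. Otherwise, look at the outermost such variable with a different value. Make the fact exogenous if that variable is universal, and absent if it is existential.

Now go through the variables $z\notin\{x,y\}$ from the outside in, with the earlier ones already set to $d$. Changing $z$ from $d$ to another value makes all atoms containing $z$ true if $z$ is universal, and false if it is existential. So its quantifier can be replaced by $z:=d$.

Only $x$, $y$ and the chosen atoms remain. Pull both quantifiers to the front. A formula built by $\wedge$ and $\vee$ from distinct atoms is determined by its meets, since its minimal satisfying sets are the maximal sets of atoms pairwise meeting at $\wedge$. So the result is equivalent to $p$, and the minimal supports correspond. Unless the empty set is a support, which we can test, their number is the sum of all scores. ∎

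Lemmas 4.6 and 4.7 complete the proof of Theorem 3.3.

**Remark 4.8.** Safety was used only to obtain anchors, and none are needed when quantifiers do not alternate. Theorem 3.3 therefore holds for all self-join-free universal queries without (in)equalities, safe or not.

## 5 Computing MS-Shapley Values without Exogenous Facts

We now classify $\mathrm{SVC}_q$ for a recursive version of conjunctive queries with safe negation. A *nested CQ¬* is a formula

$$\exists\bar x\,(\gamma_1\wedge\dots\wedge\gamma_m\wedge\neg q_1\wedge\dots\wedge\neg q_k),\qquad m+k\ge1.$$

The $\gamma_i$ are atoms, and each variable of the possibly empty tuple $\bar x$ occurs in one of them. Each $q_j$ is an atom or a nested CQ¬, and in the latter case it is called a *subquery*.

A subquery is *connected* if each of its conjuncts contains a variable of its own tuple $\bar x$, and sharing such variables connects all its conjuncts. The outermost query need not be connected. The queries $q_a,q_b,q_c$ are nested CQ¬s whose subqueries, at every depth, are connected.

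**Theorem 5.1.** *Let $q$ be a self-join-free nested CQ¬ without (in)equalities, all of whose subqueries are connected. If $q$ contains $p_1$ or $p_3$, then $\mathrm{SVC}_q$ is #P-hard. Otherwise it is in FP.*

Fix such a query. In $q^\pm$, an existential block is a conjunction of members and a universal block is a disjunction. Every variable occurs in an atomic member of its block. For a universal variable, this member can be taken negative.

### 5.1 Tractability

Call $(x,y)$ a *mixed pair* if $x$ is universal, $y$ is bound in a block strictly inside that of $x$, and $y$ occurs both in an atom with $x$ and in an atom without $x$.

**Lemma 5.2.**

1. *A mixed pair $(x,y)$ yields $p_1$ if $y$ is existential, and $p_3$ if $y$ is universal.*
2. *Let $F$ be a block strictly inside the block of a universal variable $x$. If no variable bound within $F$ forms a mixed pair with $x$, then $x$ occurs in all atoms of $F$ or in none.*

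*Proof.* (1) Take an atomic member of the block of $y$ that contains $y$. Some other atom with $y$ differs from it on whether $x$ occurs, and the two meet at the connective of $y$. For existential $y$ this is $p_1$. For universal $y$, add an atomic member of the block of $x$ that contains $x$, to get $p_3$.

(2) By induction on nesting, the atoms of $F$ are connected through variables bound within $F$. Two atoms sharing such a variable agree on whether $x$ occurs. ∎

Suppose that $q$ contains neither $p_1$ nor $p_3$, and hence no mixed pair. In an occurrence of $p_4$, the atoms $R$ and $T$ meet at $\wedge$ below the point where $S$ and $R$ meet. So they lie in an existential block inside the block of $x$. This contradicts Lemma 5.2(2). The same argument with $S'$ in place of $R$ excludes $p_5$. Corollary 4.5 now gives the upper bound.

### 5.2 Hardness

The rest of the query can no longer be made true for free. We shall instead make it contribute a predictable set of facts.

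Fix $\Delta$, containing the constants of $q$, an element $d\in\Delta$, and a variable $x$. We choose which instantiations of the atoms are *available*, meaning endogenous. All others are absent. This determines $D$ as in Lemma 4.7, and we will check that its domain is $\Delta$. Inside a formula, a set of facts stands for their conjunction.

A *template* of a subformula $F$ is a minimal set of facts over $\Delta$ satisfying $F$ when its free variables are set to $d$. Its *copies* are obtained by changing the values of free variables. We can compute a template that uses any prescribed atom $\gamma$ of $F$. Start from all facts of $\gamma$ and of the atoms meeting $\gamma$ at $\wedge$. This set satisfies $F$, but not once the facts of $\gamma$ are removed. So it suffices to delete facts greedily.

Write $F[a]$ for $F$ with $x$, if free, set to $a$, and all other free variables set to $d$. A set $I$ of facts of the atoms of $F$ is *uniform for $F$* if:

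- its facts have value $d$ for all free variables of $F$ other than $x$; and
- for every $a$, every subset of $I$ satisfying $F[a]$ uses every relation that occurs in $I$.

A free variable of $F$ other than $x$ is *live* if it occurs in an atom whose relation occurs in $I$. Giving a live variable a value other than $d$ makes that relation unusable. Hence:

(†) On subsets of $I$, under any assignment with $x=a$, the formula $F$ is equivalent to $F[a]$ if all live variables have value $d$. Otherwise it is false.

**Lemma 5.3.** *Let $F'$ be $\exists\bar u\,(F\wedge F_1\wedge\dots\wedge F_r)$ or $\forall\bar u\,(F\vee F_1\vee\dots\vee F_r)$, where $x\notin\bar u$ and each variable of $\bar u$ occurs in an atomic $F_i$. Let $I$ be uniform for $F$. We can compute in polynomial time sets $\sigma_a$ of facts of the $F_i$, which differ only in the value $a$ of $x$, such that*

$$F'[a]\equiv F[a]\wedge\sigma_a\quad\text{on subsets of }I'=I\cup\bigcup_a\sigma_a.$$

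*The set $I'$ is uniform for $F'$. The $\sigma_a$ depend only on $\Delta$ and on the relations occurring in $I$.*

*Proof.* We construct $\sigma_d$ and let $\sigma_a$ be its copy.

In the existential case, take a template of $F_1\wedge\dots\wedge F_r$. The atomic $F_i$ force every variable of $\bar u$ to take the value $d$, which gives the equivalence.

In the universal case, set the free variables of $F'$ to $d$. Call a tuple for $\bar u$ *bad* if it gives some live variable a value other than $d$. Take all instantiations of atomic $F_i$ in which a live variable of $\bar u$ has such a value. They satisfy $F_1\vee\dots\vee F_r$ at every bad tuple and at no other. Shrink them greedily to a minimal set $\sigma_d$ that still satisfies all bad tuples. By (†), the bad tuples together require exactly $\sigma_a$, and the other tuples require $F[a]$.

In both cases, uniformity follows from the equivalence. ∎

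We call repeated use of this lemma *lifting*. We now prove the lower bound of Theorem 5.1.

**Case 1: $q$ contains $p_1$, on variables $x,y$.** Let $Y$ be the block of $y$. As in Lemma 5.2(1), choose an atomic member of $Y$ containing $y$, and a second atom with $y$ that differs from it on whether $x$ occurs. Take a template $\tau$ of the body of $Y$ that uses the second atom. Then $\tau$ has a fact whose atom contains both $x$ and $y$. It also has $t\ge1$ facts whose atoms contain $y$ but not $x$. Let $\tau_{ab}$ be its copy with $x=a$ and $y=b$.

Given a set of edges $E\subseteq\Delta\times\Delta$, make $\tau_{ab}$ available for each $ab\in E$. Atomic members force the other variables bound by $Y$ to equal $d$, so

$$Y[a]\equiv\bigvee_{b\,:\,ab\in E}\tau_{ab}.$$

The available set is uniform for $Y$. Write the block of $x$ with $x$ first, and lift up to the scope of $\forall x$. The resulting set is also uniform for the whole block, so we can continue lifting to the root. We obtain

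$$q^\pm\equiv\sigma\wedge\bigwedge_{a\in\Delta}\ \bigvee_{b\,:\,ab\in E}\tau_{ab},$$

where $\sigma$ uses other relations than $\tau$ and is the same for all nonempty $E$.

Take a negative atomic member containing $x$ in the block of $x$. For every $a$, its instantiation with $x=a$ and all other variables equal to $d$ is absent. So every $a\in\Delta$ occurs in $D$.

The minimal supports correspond to the maps $f$ choosing a neighbour $f(a)$ for each $a$. The support for $f$ has size $c+t\,|f(\Delta)|$, where $c$ is known and independent of $f$ and $E$.

Let $G$ be a bipartite graph with $n$ vertices on each side, for $n$ large enough, and identify $\Delta$ with $\{1,\dots,2n\}$. Place $G$ on rows and columns $1,\dots,n$. For $j\in\{1,\dots,n\}$, give each remaining row a single neighbour among the remaining columns, using exactly $j$ of these columns. A fact of the copy $\tau_{ab}$ for row $a=2n$ lies in every support. Its score is

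$$\sum_{i=1}^n\frac{f_i}{c+t\,i+t\,j},$$

where $f_i$ counts the maps on the rows of $G$ whose image has size $i$. The coefficients form a nonsingular Cauchy matrix. We thus recover $f_n$, the number of perfect matchings of $G$.

**Case 2: $q$ contains $p_3$ but not $p_1$.** We first choose universal variables $x,y$ and members $R,S,T$.

If there is a mixed pair, take one, $(x,y)$, with the block of $y$ as deep as possible. Then $y$ is universal. Let $R$ be a negative atomic member containing $x$ in the block of $x$. Let $S$ be a member of the block of $y$ having an atom with $x$ and $y$. Let $T$ be one having an atom with $y$ but not $x$.

If there is no mixed pair, the variables $x,y$ of $p_3$ are in one block. Let $R,S,T$ be the members containing the three chosen atoms.

In both situations, Lemma 5.2(2) applies to the non-atomic ones among $R,S,T$. Within each of the three, $x$ and each variable of the enclosing block occur in all atoms or in none. In particular the three members are distinct.

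Write the block of $x$ as $\forall\bar v\,(R\vee F)$. Here $\bar v$ lists the variables of the block that occur in $R$, and $F$ universally quantifies the others over the remaining members. Let $Y$ be the block of $y$ in the first situation, and $F$ itself in the second.

Make no fact available for the members of $Y$ other than $S$ and $T$. Then $Y$ is equivalent to $\forall\bar z\,(S^*\vee T^*)$, where $\bar z\ni y$ lists the variables it binds that occur in both $S$ and $T$. The formulas $S^*,T^*$ universally quantify the other ones. Call values of $x$ *rows* and tuples for $\bar z$ *columns*. Identify $b\in\Delta$ with the column that has $y=b$ and $d$ elsewhere. Copying templates of $S^*$ and $T^*$ gives nonempty, pairwise disjoint sets $S_{ab}$ and $T_b$.

Let $G$ be a bipartite graph with sides $A,B$. Put $A'=A\cup\{a_1\}$ and $B'=B\cup\{b_1\}$ for two new elements, and let $\Delta$ contain the disjoint sets $A',B'$. Make available:

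- $T_b$, for $b\in B'$;
- $S_{ab}$, unless $ab$ is an edge of $G$, or $a=a_1$, or $b=b_1$.

This set is uniform for $Y$, since column $b_1$ requires $T_{b_1}$ and any column $b\notin B'$ requires $S_{ab}$. Lifting gives $F[a]\equiv Y[a]\wedge\sigma_a$.

Copies of a template of $R$ for different tuples for $\bar v$ are disjoint. Make the copy available at each tuple that gives a live variable of $F$ a value other than $d$. By (†), these copies are in every support. Let $R_a$ be the union of the copies at the other tuples with $x=a$, and make it available iff $a\in A'$.

Row $a_1$ requires $R_{a_1}$, and rows $a\notin A'$ require $F[a]$. So the available set is uniform for the block of $x$. Lifting to the root gives, for some set $\sigma$,

$$q^\pm\equiv\sigma\wedge\bigwedge_a\Big(R_a\vee\Big(\sigma_a\wedge\bigwedge_b(S_{ab}\vee T_b)\Big)\Big),$$

where unavailable sets are read as false.

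We check the domain. In the block of $x$, take a negative atomic member containing $x$, namely $R$ in the first situation. It is $R$, or $S$, or has no available facts. For $c\notin A'$, both $R_c$ and $S_{cb_1}$ are absent, so $c$ occurs in $D$. For $c\in A'$, both $T_c$ and $S_{a_1c}$ are absent, and the same argument applies to a negative atomic member containing $y$ in the block of $y$.

For an independent set $K$ of $G$, define $M_K$ to consist of:

- $\sigma$, the sets $R_a$ for $a\in A'\setminus K$, and the sets $T_b$ for $b\in B'\setminus K$;
- the sets $\sigma_a$ and $S_{ab}$, for all rows $a\notin A'\setminus K$ and columns $b\notin B'\setminus K$.

This is a support. Every support $M$ contains some $M_K$: let $K$ be the set of vertices of $G$ whose set $R_a$ or $T_b$ is not contained in $M$.

Suppose that $M_K\subseteq M_{K'}$. The sets $R_a$ and $T_b$ show that $K'\subseteq K$. The sets $S_{ab}$ in a row outside $A'$ or a column outside $B'$ show that $K\subseteq K'$. So the $M_K$ are distinct and are exactly the minimal supports. The sum of all scores is therefore the number of independent sets of $G$. This proves Theorem 5.1. ∎

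**Corollary 5.4.** *For the division query $q=\exists x\,(R(x)\wedge\neg\exists y\,(T(y)\wedge\neg S(x,y)))$, the problem $\mathrm{SVC}_q$ is in FP and $\mathrm{SVC}^{\mathsf x}_q$ is #P-hard.*

*Proof.* The only pattern it contains is $p_2$. Apply Theorems 3.3 and 5.1. ∎

## 6 Related Work and the Drastic-Shapley Measure

The drastic-Shapley score of a signed fact is its Shapley value in the game whose winning coalitions are the supports [4, 11]. With exogenous facts, it is #P-hard for $\exists xy\,(R(x)\wedge S(x,y)\wedge T(y))$ [11], whose MS-Shapley scores are tractable. Universal queries can reverse this.

**Proposition 6.1.** *With exogenous facts, the safe-range query*

$$q=\neg\exists xy\,\big((R(x)\vee S(x,y))\wedge(S'(x,y)\vee T(y))\big)$$

*has #P-hard MS-Shapley scores and polynomial-time drastic-Shapley scores.*

*Proof.* Up to signs, $q^\pm$ is $p_5$, so Theorem 3.3 gives hardness.

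Let the facts be independent events. The sentence $p_5$ implies that all $R$-facts hold or all $T$-facts hold. Call these events $\mathcal R$ and $\mathcal T$. Then

$$\Pr(p_5)=\Pr(p_5\wedge\mathcal R)+\Pr(p_5\wedge\mathcal T)-\Pr(p_5\wedge\mathcal R\wedge\mathcal T).$$

Given $\mathcal R$, the columns are independent. Given also the value of $T(b)$, so are the cells of column $b$. This yields the first and third terms, and the second is symmetric.

Give probability $1$ to exogenous facts, $0$ to absent ones, and $\pi$ to the endogenous facts other than $\alpha$. Let $P_1(\pi)$ and $P_0(\pi)$ be the probability of $p_5$ with and without $\alpha$. We can compute both polynomials in polynomial time. By Owen's formula [14], the Shapley value of $\alpha$ is $\int_0^1(P_1-P_0)\,d\pi$. ∎

Several of our tools have earlier sources. The reduction (1) is from [3]. Treating the literals of a negation normal form as separate tokens is the basis of the first-order provenance of Grädel and Tannen [10]. Locating a small hard pattern in the syntax tree and neutralizing the other relations is the method of [9].

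The recursion on universal variables, and the inclusion–exclusion above, are familiar from probabilistic databases [8]. Profiles are combined in the style of Feferman and Vaught [13]. The reduction for $p_5$ counts a form of the sink-free orientations studied by Bubley and Dyer [6]. Recovering counts from scores through a linear system follows [2, 11].

Other work studies related minimal sets. Subset repairs under functional dependencies have a counting dichotomy [12]. The combined complexity of relevance for conjunctive queries is treated in [5]. Thapa and Staab [17] use prime implicants for causality in stratified Datalog and give NP-complete cases. To our knowledge, no earlier work classifies queries with nested negation by the complexity of counting their minimal supports.

## 7 Concluding Remarks

The tractability of the MS-Shapley measure extends well beyond queries with bounded supports, and for the classes of Theorems 3.3 and 5.1 a simple syntactic test decides where it ends. Our upper bounds count minimal supports by size. They therefore decide relevance, and apply to any weighted sum of minimal supports with polynomial-time weights [3]. The upper bound of Theorem 3.3 also covers the positive supports of [4], by making all negative facts exogenous.

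Several cases remain open. Without exogenous facts, we have not classified all safe-range queries: outside the class of Theorem 5.1, we only have the sufficient condition of Corollary 4.5. We have not treated self-joins, (in)equalities, or unsafe queries with quantifier alternation. It would also be useful to know for which of the hard queries relevance remains tractable, and for which the scores can be approximated.

## References

1. S. Abiteboul, R. Hull, V. Vianu. *Foundations of Databases*. Addison-Wesley, 1995.
2. M. Bienvenu, D. Figueira, P. Lafourcade. When is Shapley value computation a matter of counting? *PODS*, 2024. arXiv:2312.14529.
3. M. Bienvenu, D. Figueira, P. Lafourcade. Shapley revisited: Tractable responsibility measures for query answers. *PODS*, 2025. arXiv:2503.22358.
4. M. Bienvenu, D. Figueira, P. Lafourcade. Responsibility measures for conjunctive queries with negation. *ICDT*, 2026. arXiv:2601.04868.
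5. M. Bienvenu, D. Figueira, P. Lafourcade. How hard is it to decide if a fact is relevant to a query? *KR*, 2026. arXiv:2604.22422.
6. R. Bubley, M. Dyer. Graph orientations with no sink and an approximation for a hard case of #SAT. *SODA*, 1997.
7. D. G. Corneil, H. Lerchs, L. Stewart Burlingham. Complement reducible graphs. *Discrete Applied Mathematics* 3(3), 1981.
8. N. Dalvi, D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *Journal of the ACM* 59(6), 2012.
9. R. Fink, D. Olteanu. Dichotomies for queries with negation in probabilistic databases. *ACM Transactions on Database Systems* 41(1), 2016.
10. E. Grädel, V. Tannen. Semiring provenance for first-order model checking. arXiv:1712.01980, 2017.
11. E. Livshits, L. Bertossi, B. Kimelfeld, M. Sebag. The Shapley value of tuples in query answering. *Logical Methods in Computer Science* 17(3), 2021.
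12. E. Livshits, B. Kimelfeld, J. Wijsen. Counting subset repairs with functional dependencies. *Journal of Computer and System Sciences* 117, 2021.
13. J. A. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Annals of Pure and Applied Logic* 126, 2004.
14. G. Owen. Multilinear extensions of games. *Management Science* 18(5), 1972.
15. J. S. Provan, M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM Journal on Computing* 12(4), 1983.
16. A. Reshef, B. Kimelfeld, E. Livshits. The impact of negation on the complexity of the Shapley value in conjunctive queries. *PODS*, 2020.
17. R. B. Thapa, S. Staab. Causal explanations for stratified Datalog. arXiv:2608.21141, 2026.
18. L. G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science* 8(2), 1979.
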